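# Optimal Approximation of Proposal Batch Selection over Sequence Spaces with Additive Gaussian Surrogates

Claude

*Autonomous unpublished manuscript*

## Abstract

Each round of active learning for expensive multi-objective combinatorial optimization selects $n$ designs from an exponentially large space. The standard guarantees for this step assume a solver for the greedy subproblems. We determine what is achievable without that assumption, for binary sequences of length $L$ and additive Gaussian surrogates with arbitrary mean and covariance.

For one objective, we approximate the optimal expected best value within $\sqrt{2/\pi}-\varepsilon$ in polynomial time, for every batch size. For large batches, independent Thompson samples from a reshaped posterior attain this ratio. For $m$ objectives and large batches, we construct one policy that competes with every batch objective by objective. It attains the factor $(2/\pi)^{m/2}$ for the expected hypervolume, up to an explicit additive term. Both constants are optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Under the same assumption, the greedy subproblem for expected improvement cannot be approximated within $2^{-L}$.

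## 1 Introduction

Designing a protein or another discrete object often means optimizing several attributes that are costly to measure. Active learning fits a surrogate to past measurements and then proposes a batch of $n$ designs with a high batch acquisition value. The design space is exponential in the sequence length, so this inner loop is a hard optimization problem in its own right.

The usual approach is greedy selection, which has ratio $1-1/e$ for monotone submodular acquisitions (Nemhauser et al., 1978). Lee et al. (2024) train one set-conditioned policy on all greedy subproblems. They prove the ratio $1-e^{-\alpha\gamma}$ when each subproblem is solved within a factor $\alpha$ and the acquisition has submodularity ratio $\gamma$. Two questions remain. What ratio can an efficient algorithm guarantee when no subproblem solver is assumed? And must each design be conditioned on the earlier ones to reach that ratio?

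In this work, we answer both questions for additive Gaussian surrogates on binary sequences. Our starting point is that the identity of the best design in a batch carries at most $\log n$ nats about the objective. Optimizing the covariance that this much information can explain is a convex problem, and its solution defines a policy. Our contributions are as follows, where $\kappa:=\sqrt{2/\pi}\approx0.798$.

- We give a polynomial-time $(\kappa-\varepsilon)$-approximation for the expected best value, for every batch size (Theorems 3.4 and 3.5).
- For $m$ objectives and large batches, we give an unconditioned policy whose samples nearly dominate $\kappa$ times the objective vectors of any competing batch (Theorem 3.7). This yields the factor $\kappa^m$ for the expected hypervolume (Corollary 3.8).
- We prove that $\kappa$ and $\kappa^m$ are optimal, and that no efficient solver achieves $\alpha\ge2^{-L}$ for expected improvement (Theorem 3.9).

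## 2 Preliminaries

### 2.1 Additive Gaussian Surrogates

The design space is $\mathcal X=\{-1,1\}^L$. For example, each site may record whether a candidate mutation is applied. The surrogate has $m$ objectives

$$\tilde f_i(x)=\langle\theta_i,x\rangle,\qquad \theta_i=\mu_i+A_ig,\qquad g\sim\mathcal N(0,I_d),$$

where $\mu_i\in\mathbb R^L$ and $A_i\in\mathbb R^{L\times d}$ are the input. Correlations across sites and objectives are arbitrary, so this covers every posterior of a multi-task Gaussian process with a linear kernel. Each objective is measured from its average over $\mathcal X$. We drop the index $i$ when $m=1$.

We write $A_\ell$ for the $\ell$-th row of $A$, $\|\cdot\|$ for the Euclidean norm, and $\langle\cdot,\cdot\rangle$ for the entrywise inner product. The largest posterior standard deviation is

$$\sigma(A):=\max_{x\in\mathcal X}\|A^\top x\|=\max_{\|u\|\le1}\|Au\|_1 .$$

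### 2.2 Batch Acquisition Functions

The inner loop maximizes an acquisition function over batches $B\subset\mathcal X$ with $|B|\le n$. For one objective, we use the expected best value

$$a(B):=\mathbb E\max_{x\in B}\tilde f(x),\qquad \mathrm{OPT}:=\max_{1\le |B|\le n}a(B).$$

The case $n=1$ is solved by $\mathrm{sign}(\mu)$, so we assume $n\ge2$ unless stated otherwise.

For several objectives, let $\mathbf{HV}(Y;r)$ be the volume of $\bigcup_{y\in Y}\{z:r\le z\le y\}$. Given the evaluated designs $\tilde{\mathcal P}$, we use

$$a_{\mathrm{HV}}(B):=\mathbb E\,\mathbf{HV}\big(\tilde f(B\cup\tilde{\mathcal P});r\big).$$

This is the noisy expected hypervolume improvement (NEHVI) of Daulton et al. (2021) plus a constant.

All our convex programs are semidefinite programs with at most one additional log-determinant constraint. They can be solved to any precision in polynomial time, and we suppress numerical precision as usual.

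## 3 Methods

### 3.1 Learning a Batch Policy by Convex Programming

We first introduce the relaxation. Its variable $M$ represents the part of the covariance of $g$ that a batch can exploit.

**Definition 3.1 (Rate and relaxed value).** For $0\preceq M\prec I_d$, let

$$\mathcal R(M):=-\tfrac12\log\det(I-M),\qquad \mathcal J(M):=\sum_{\ell=1}^L\sqrt{\mu_\ell^2+A_\ell MA_\ell^\top}.$$

The relaxed value is $s:=\max\{\mathcal J(M):\mathcal R(M)\le\log n\}$. For objective $i$, we write $\mathcal J_i$ and $s_i$.

The function $\mathcal R$ is convex and $\mathcal J$ is concave, so $s$ is efficiently computable. The next two lemmas connect it to batches. All proofs are in Appendix A.

**Lemma 3.2.** If $X$ is a function of $g$ with at most $n$ values, then $M=\mathrm{Cov}(\mathbb E[g\mid X])$ satisfies $\mathcal R(M)\le\log n$. Consequently, $\mathrm{OPT}\le s$.

**Lemma 3.3.** Let $Z\sim\mathcal N(0,1)$. For every $b\in(-1,1)$, there are $t(b)\in\mathbb R$ and $c(b)\in(0,1]$ with

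$$c(b)\,\mathbb E\,\mathrm{sign}(t(b)+Z)=\kappa b,\qquad c(b)\,\mathbb E[Z\,\mathrm{sign}(t(b)+Z)]=\kappa\sqrt{1-b^2}.$$

Consequently, $\mathbb E|Y|\ge\kappa\sqrt{\mathbb EY^2}$ for every Gaussian variable $Y$ of any mean.

> **Algorithm 1: Rate-Limited Thompson Sampling**
>
> 1. Set $R=\log n$ and $\beta=\min\{1/2,\,2\sqrt{(\log R)/R}\}$.
> 2. Compute a maximizer $M^*$ in Definition 3.1, and set $M=(1-2\beta)M^*$.
> 3. Draw $\zeta_1,\dots,\zeta_n\sim\mathcal N(0,I_d)$ independently.
> 4. **Return** $B=\{\mathrm{sign}(\mu+AM^{1/2}\zeta_j):j\le n\}$.

**Theorem 3.4.** For $n\ge16$, Algorithm 1 satisfies

$$\mathbb E\,a(B)\ \ge\ \Big(\kappa-12\sqrt{\tfrac{\log\log n}{\log n}}\Big)\,s .$$

The bound is uniform in $L$, $d$, $\mu$ and $A$. The choice of $M$ is essential. Ordinary Thompson sampling uses $M=I$, and for $\mu=\mathbf 1$ and $A=L^{1/4}I$ it obtains $O(L^{3/4}\sqrt{\log n})$, whereas $\mathrm{OPT}\ge L$.

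For small batches, we instead optimize the Gaussian first moments of the regions on which each design is best. Together, the two methods cover every $n$.

**Theorem 3.5.** For every $\varepsilon>0$, there is a randomized algorithm with running time $C(\varepsilon)\,\mathrm{poly}(L,d,n)$ that returns, with probability at least $2/3$, a batch of size at most $n$ with $a(B)\ge(\kappa-\varepsilon)\mathrm{OPT}$.

A constant ratio follows for every fixed alphabet, although we claim optimality only for two letters.

**Corollary 3.6.** Consider sequences over $q$ letters with $\tilde f(x)=\sum_\ell\theta_{\ell,x_\ell}$, where $\theta$ is Gaussian and $\sum_c\theta_{\ell,c}=0$ at each site. Then Theorem 3.5 holds with the ratio $\kappa/(q-1)-\varepsilon$.

### 3.2 A Single Policy for Multiple Objectives

With several objectives, one design must be good in all of them at once, so a bound on each expectation is not enough. Algorithm 2 therefore removes two sources of large fluctuations. Steps 1 and 2 sample the dominant directions of the posterior in advance. Step 4 deletes the dominant directions of the policy's own randomness.

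We discard objectives that vanish identically and rescale so that every $s_i=1$. Let $R=\log n$ and $\beta=R^{-1/7}$. Let $\mathcal Y$ be the set of points of $(\frac\varepsilon2\mathbb Z)^m$ whose coordinates have absolute value at most $1+4m/\varepsilon$.

> **Algorithm 2: Sampling One Design from the Policy $\Pi$**
>
> 1. Let $M_0$ maximize $\sum_i\mathcal J_i(M_0)$ subject to $\mathcal R(M_0)\le\beta R$.
> 2. Draw $y\sim\mathrm{Unif}(\mathcal Y)$ and $\zeta_0\sim\mathcal N(0,I_d)$. Set $\mu_i'=\mu_i+A_iM_0^{1/2}\zeta_0$ and $A_i'=A_i(I-M_0)^{1/2}$.
> 3. Over $b\in\mathbb R^L$, $C\in\mathbb R^{L\times d}$ and $M$, maximize $\min_i\big(\langle\mu_i',b\rangle+\langle A_i',C\rangle-y_i\big)$ subject to
> $$\mathcal R(M)\le(1-4\beta)R,\qquad \begin{pmatrix}1-\beta-b_\ell^2&C_\ell\\ C_\ell^\top&M\end{pmatrix}\succeq0\quad\text{for all }\ell .$$
> Using Schur complements, write $C=VM^{1/2}$ with $b_\ell^2+\|V_\ell\|^2\le1-\beta$.
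> 4. Set $w_\ell=\sum_i\big((\mu'_{i,\ell})^2+\|A'_{i,\ell}M^{1/2}\|^2\big)^{1/2}$ and $W=\mathrm{diag}(w)$. Let $P$ project onto the eigenvectors of $V^\top WV$ with eigenvalue above $\beta^2$. Set $U=V(I-P)$.
> 5. Draw $\zeta\sim\mathcal N(0,I_d)$. Independently at each site, draw $\omega_\ell\sim\mathcal N(0,1-b_\ell^2-\|U_\ell\|^2)$. With probability $c(b_\ell)$, set
> $$x_\ell=\mathrm{sign}\Big(t(b_\ell)+\frac{U_\ell\zeta+\omega_\ell}{\sqrt{1-b_\ell^2}}\Big),$$
> and otherwise let $x_\ell$ be a uniform sign. **Return** $x$.

**Theorem 3.7.** For every $m$ and $\varepsilon\in(0,1)$, there is $n_0(m,\varepsilon)$ such that the following holds for $n\ge n_0$. Let $B$ consist of $n$ independent samples from $\Pi$, and fix any batch $O$ with $|O|\le n$. With probability at least $1-\varepsilon$ over $B$ and $g$, every $o\in O$ has an $x\in B$ with

$$\tilde f_i(x)\ \ge\ \kappa\tilde f_i(o)-\varepsilon s_i-\sqrt{2\log(2m)}\,\|\theta_i\|\qquad\text{for all }i .$$

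The policy does not depend on the acquisition function, the reference point or the current front. Its $n$ samples can be drawn in parallel, each in polynomial time.

The quantity $\|\theta_i\|$ is the standard deviation of $\tilde f_i$ at a uniformly random design. A term of this order is necessary: for $L=1$ and $\tilde f(x)=(x,-x)$, no design comes close to dominating $(\kappa,-\kappa)$.

**Corollary 3.8.** In the setting of Theorem 3.7, let $\nu_i=(\mathbb E\|\theta_i\|^2)^{1/2}$. There is a constant $C_m$ such that, for all $\tilde{\mathcal P}$ and $r$,

$$\mathbb E\,a_{\mathrm{HV}}(B)\ \ge\ \mathbb E\,\mathbf{HV}\big(\kappa\tilde f(O)\cup\tilde f(\tilde{\mathcal P});r\big)-C_m\Big(\sqrt\varepsilon+\max_i\frac{\nu_i}{s_i}\Big)\prod_i(s_i+|r_i|).$$

If $r\le0$, the first term on the right is at least $\kappa^m a_{\mathrm{HV}}(O)$.

### 3.3 Bounds for All Efficient Algorithms

We now show that no efficient method, set-conditioned or otherwise, has better constants.

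**Theorem 3.9.** Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and fix $m$ and $\varepsilon>0$. No randomized polynomial-time algorithm achieves any of the following with a fixed positive probability on all inputs.

1. The ratio $\kappa+\varepsilon$ for $a$, when $n=2$ or when $n$ is any sufficiently large constant.
2. The ratio $\kappa^m+\varepsilon$ for $a_{\mathrm{HV}}$, when $n$ is any sufficiently large constant. This holds even if $r=0$, $\tilde{\mathcal P}=\emptyset$, $\nu_i/s_i=O(1/\sqrt{\log n})$ and $\prod_is_i=O_m(\max_Oa_{\mathrm{HV}}(O))$.
3. The ratio $2^{-L}$ for the expected improvement $\mathbb E(\max_{x\in B}\tilde f(x)-r)_+$, for any $n\ge1$.

On the instances in part 2, the additive term of Corollary 3.8 can be made an arbitrarily small fraction of the optimum, so the two bounds match.

Part 3 with $n=1$ is the first greedy subproblem. Thus the solver assumed by Lee et al. (2024) does not exist in the worst case, even for additive surrogates. Part 3 also shows why we compare with $\kappa\tilde f(O)$: a constant ratio for the improvement itself is impossible.

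## 4 Related Works

**Batch selection in Bayesian optimization.** Greedy guarantees for batch acquisitions assume that the subproblems can be solved (Wilson et al., 2018; Daulton et al., 2021; Lee et al., 2024). Independent sampling appears in parallel Thompson sampling (Kandasamy et al., 2018) and in Boltzmann sampling (Bloor et al., 2026). Wycoff (2026) controls the norm of the Thompson perturbation in a linear model. We optimize its whole covariance and compare with the optimal batch.

**Portfolios of combinatorial solutions.** Maximizing $a$ is a stochastic segmentation problem in the sense of Kleinberg et al. (2004). Drygala et al. (2025) ask for algorithms that are polynomial in the description of an exponential solution set. They obtain a constant ratio for matroids with independent Bernoulli weights. Bergman et al. (2021) study correlated Gaussian weights with $n=2$, prove NP-hardness, and give an exact cutting-plane method. We know of no earlier constant ratio for arbitrary Gaussian covariance and general $n$.

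**Semidefinite rounding.** The case $n=2$, $\mu=0$ is the little Grothendieck problem of computing $\sigma(A)$. There the constant $\kappa$ comes from Rietz (1974) and Nesterov (1998). Its optimality is due to Briët et al. (2017), and our hardness results are reductions from theirs. Gaussian moments of partitions are used by Khot and Naor (2009). Biased thresholds and the removal of global correlations follow ideas of Barak et al. (2011) and Raghavendra and Tan (2012). The iteration in Appendix A.3 is an energy argument in the style of Frieze and Kannan (1999).

**Information constraints.** Lemma 3.2 uses the Gaussian converse of rate-distortion theory (Cover and Thomas, 2006). Russo and Zou (2016) bound the gain from selection by information. Rate-limited targets for Thompson sampling appear in work on bandit regret (Arumugam and Van Roy, 2021; Russo and Van Roy, 2022). Lemma A.1 is a standard rejection-sampling simulation of a channel (see Harsha et al., 2010).

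## 5 Conclusion

For additive Gaussian surrogates on binary sequences, the optimal polynomial-time ratio for the expected best value of a batch is $\sqrt{2/\pi}$. For large batches, independent samples from one policy attain it, and they attain the optimal factor $(2/\pi)^{m/2}$ for the expected hypervolume up to an additive term.

These are worst-case complexity results. The constants $C(\varepsilon)$ and $n_0(m,\varepsilon)$ from our proofs are far too large for practice, so the results do not contradict the observed benefit of set conditioning on small batches. The sharp constant for larger alphabets, small multi-objective batches, and surrogates with interactions between sites remain open.

## A Mathematical Details

We use Hoeffding's inequality and two standard Gaussian facts (Boucheron et al., 2013).

- **Poincaré inequality.** If $Z$ is Gaussian with covariance $\Sigma$, then $\mathrm{Var}\,F(Z)\le\|\Sigma\|_{\mathrm{op}}\,\mathbb E\|\nabla F(Z)\|^2$.
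- **Concentration.** If $F$ is $K$-Lipschitz and $g$ is standard Gaussian, then $\|F(g)-\mathbb EF(g)\|_{L^p}\le C_pK$.

Definition 3.1 gives, for $\lambda\in[0,1]$,

$$\mathcal R(\lambda M)\le\lambda\mathcal R(M),\qquad \mathcal J(\lambda M)\ge\sqrt\lambda\,\mathcal J(M).\tag{1}$$

Taking $M=0$, and $M=\frac34uu^\top$ for a unit vector $u$, also gives $\|\mu\|_1\le s$ and $\sigma(A)\le2s$.

### A.1 Proof of Lemma 3.2 and Lemma 3.3

*Proof of Lemma 3.2.* Let $\hat g=\mathbb E[g\mid X]$, so that $g-\hat g$ has covariance $I-M$. Write $\mathrm h$ for differential entropy. The mutual information of $g$ and $X$ is at most $\log n$, and Gaussians maximize entropy for a given covariance. Hence

$$\mathrm h(g)-\log n\le \mathrm h(g\mid X)\le \mathrm h(g-\hat g)\le \mathrm h(g)+\tfrac12\log\det(I-M).$$

This proves the first claim. Taking $X$ to be the best design of $B$, we obtain

$$a(B)=\mathbb E\langle\mu+A\hat g,X\rangle\le\sum_\ell\mathbb E|\mu_\ell+A_\ell\hat g|\le\mathcal J(M)\le s.\qquad\square$$

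*Proof of Lemma 3.3.* Let $\phi$ and $\Phi$ be the standard normal density and distribution function. For a threshold $t$, the two expectations form the vector $\Gamma(t)=(2\Phi(t)-1,\,2\phi(t))$. The derivative

$$\tfrac{d}{dt}\|\Gamma(t)\|^2=4\phi(t)\big(2\Phi(t)-1-2t\phi(t)\big)$$

has the sign of $t$, so $\|\Gamma(t)\|\ge\|\Gamma(0)\|=\kappa$. The direction of $\Gamma(t)$ moves continuously through the upper half-plane from $(-1,0)$ to $(1,0)$. Choose $t(b)$ so that this direction is $(b,\sqrt{1-b^2})$, and set $c(b)=\kappa/\|\Gamma(t(b))\|$.

The last claim is trivial for constant $Y$. Otherwise, rescale to $Y=b+\sqrt{1-b^2}Z$. Then $\mathbb E|Y|\ge c(b)\,\mathbb E[Y\,\mathrm{sign}(t(b)+Z)]=\kappa$. $\square$

### A.2 Proof of Theorem 3.4

We first show that independent samples are likely to contain one that is suitably correlated with $g$.

**Lemma A.1.** Suppose that the law of $Z$ given $g$ has density $e^{\iota(g,Z)}$ with respect to a fixed distribution $Q$. For every $\tau$, we can couple $(g,Z)$ with independent samples $Z_1,\dots,Z_n\sim Q$, jointly independent of $g$, so that

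$$\Pr[Z\notin\{Z_1,\dots,Z_n\}]\le\Pr[\iota(g,Z)>\tau]+\exp(-ne^{-\tau}).$$

*Proof.* Fix $g$ and let $p=\Pr[\iota\le\tau\mid g]$. Accept $Z_j$ with probability $e^{\iota(g,Z_j)-\tau}\,\mathbf 1[\iota(g,Z_j)\le\tau]$. Each sample is accepted with overall probability $pe^{-\tau}$. By concavity in $p$, some sample is accepted with probability

$$p'\ge1-\exp(-pne^{-\tau})\ge p-\exp(-ne^{-\tau}).$$

The first accepted sample has the law of $Z$ conditioned on $\iota\le\tau$. Use it as $Z$ with total probability $\min(p,p')$, and otherwise draw $Z$ from the remaining mass of its law. Averaging over $g$ proves the bound. $\square$

**Lemma A.2.** Let $g=M^{1/2}\zeta+(I-M)^{1/2}\zeta'$, where $\zeta,\zeta'$ are independent standard Gaussians and $\mathcal R(M)\le R$. Let $e^\iota$ be the density of $\zeta$ given $g$ with respect to $\mathcal N(0,I)$. For $\beta\in[0,1]$,

$$\Pr[\iota>\mathcal R(M)+\beta R]\le e^{-\beta^2R/4}.$$

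*Proof.* By Bayes' rule, $\iota=\mathcal R(M)+\frac12(\|g\|^2-\|\zeta'\|^2)$. Work in an eigenbasis of $M$. For an eigenvalue $\rho^2$, the quadratic form $g_k^2-\zeta_k'^2$ in $(\zeta_k,\zeta'_k)$ has eigenvalues $\pm\rho$. Thus, for $\lambda\in[0,1]$,

$$\log\mathbb E\,e^{\lambda(\iota-\mathcal R(M))}=\mathcal R(\lambda^2M)\le\lambda^2R.$$

Apply Markov's inequality with $\lambda=\beta/2$. $\square$

*Proof of Theorem 3.4.* If $\beta=1/2$, then $a(B)=\|\mu\|_1\ge0$ and the claimed bound is nonpositive. Assume $\beta<1/2$.

Represent $g$ as in Lemma A.2, and apply Lemma A.1 to $\zeta$ with $\tau=(1-\beta)R$. By (1), $\mathcal R(M)\le(1-2\beta)R$. Hence the event $F=\{\zeta\notin\{\zeta_1,\dots,\zeta_n\}\}$ satisfies

$$\Pr[F]\le e^{-\beta^2R/4}+\exp(-e^{\beta R})\le2/R.$$

Let $\hat\theta=\mu+AM^{1/2}\zeta$, let $x=\mathrm{sign}(\hat\theta)$, and let

$$Y=\tilde f(x)=\|\hat\theta\|_1+\langle A(I-M)^{1/2}\zeta',x\rangle.$$

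The last term has mean zero. Lemma 3.3 and (1) therefore give $\mathbb EY\ge\kappa\mathcal J(M)\ge\kappa(1-2\beta)s$. Also, $\|Y\|_{L^2}\le\mathcal J(M)+\sigma(A)\le3s$.

Let $Y_1$ be the value of the first design of $B$. That design is independent of $g$, so $\|Y_1\|_{L^2}\le\|\mu\|_1+\sigma(A)\le3s$. The best value in $B$ is at least $Y-\mathbf 1_F|Y-Y_1|$. By the Cauchy–Schwarz inequality,

$$\mathbb E\,a(B)\ge\kappa(1-2\beta)s-6s\sqrt{2/R}\ge\big(\kappa-12\sqrt{(\log R)/R}\big)s.\qquad\square$$

### A.3 Proof of Theorem 3.5 and Corollary 3.6

Write $\sigma=\sigma(A)$. The batches $\{\mathrm{sign}(\mu)\}$ and $\{x,-x\}$ show that

$$\mathrm{OPT}\ge\max\{\|\mu\|_1,\kappa\sigma\}.\tag{2}$$

Since $s\le\|\mu\|_1+L\sigma$, we have $s/(3L)\le\mathrm{OPT}\le s$.

It suffices to produce a list of batches that is likely to contain one of value at least $(\kappa-\frac{2\varepsilon}3)\mathrm{OPT}$. Indeed, $\max_{x\in B}\tilde f(x)$ has variance at most $\sigma^2$. By (2), sampling estimates every value in the list within $\frac\varepsilon6\mathrm{OPT}$, and we return the best.

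Moreover, $a(B)\le\mathrm{OPT}$ always. So a random batch with expected value at least $(\kappa-\frac\varepsilon3)\mathrm{OPT}$ reaches $(\kappa-\frac{2\varepsilon}3)\mathrm{OPT}$ with probability at least $\varepsilon/3$. Repeating Algorithm 1 therefore handles all $n$ above a constant depending on $\varepsilon$. We now assume that $n$ is below this constant.

**Batches from moment matrices.** Index an optimal batch by $1,\dots,n$, and let $J(g)$ be the index of its best design. Set

$$p_j^*=\Pr[J=j],\qquad v_j^*=\mathbb E[g\,\mathbf 1_{J=j}],$$

and let $V^*$ have columns $v_j^*$. Cauchy–Schwarz gives $\|v_j^*\|^2\le p_j^*$, so $\|V^*\|_F\le1$. For $p\in\mathbb R^n$ and $V=(v_1,\dots,v_n)$, define

$$F_p(V)=\sum_j\|p_j\mu+Av_j\|_1,\qquad B_p(V)=\{\mathrm{sign}(p_j\mu+Av_j):j\le n\}.$$

Splitting the expectation according to $J$ shows that $\mathrm{OPT}\le F_{p^*}(V^*)$.

**Lemma A.3.** If $\tau\ge0$ and $V^\top V\preceq V^{*\top}V^*+\tau I$, then

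$$a(B_p(V))\ge F_p(V)-\|p-p^*\|_1\|\mu\|_1-n\sqrt\tau\,\sigma.$$

*Proof.* By the hypothesis, the map $(V^*z,\sqrt\tau z)\mapsto Vz$ is a well-defined contraction. Extend it by zero on the orthogonal complement of its domain. Its first block is a contraction $K$ on $\mathbb R^d$ with $\|v_j-Kv_j^*\|\le\sqrt\tau$ for all $j$.

Let $g'$ be an independent copy of $g$. Then $\bar g=Kg+(I-KK^\top)^{1/2}g'$ is standard Gaussian. With $x_j=\mathrm{sign}(p_j\mu+Av_j)$,

$$a(B_p(V))\ge\mathbb E\langle\mu+A\bar g,x_{J(g)}\rangle=\sum_j\langle p_j^*\mu+AKv_j^*,x_j\rangle.$$

Replacing $p_j^*$ by $p_j$ and $Kv_j^*$ by $v_j$ gives the claim. $\square$

**The relaxation.** Let $\delta\le1/n$ be a small constant. Enumerating $O_{n,\delta}(\log 2L)$ grid points, we may assume that we know $p$, $G$ and $\xi$ with

$$\|p-p^*\|_1\le\delta,\qquad V^{*\top}V^*\preceq G\preceq V^{*\top}V^*+\delta I,\qquad (1-2\delta)\mathrm{OPT}\le\xi\le(1-\delta)\mathrm{OPT}.$$

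Let $\mathcal K$ be the set of first and second moments of random matrices $V$ that satisfy

$$\mathbb E\,V^\top V\preceq G,\qquad \sum_{j,\ell}\sqrt{\mathbb E(p_j\mu_\ell+A_\ell v_j)^2}\ge\xi.$$

This set is compact and convex, and it has a semidefinite description. By (2), it contains the moments of the constant matrix $V^*$. Every point of $\mathcal K$ has $\mathbb E\|V\|_F^2\le\mathrm{tr}\,G\le2$.

**Finding a point with small covariance.** Regard $V$ as a vector in $\mathbb R^{dn}$. Start from $z=0$, and repeat the following at most $N=\lceil240/\delta^4\rceil+1$ times.

1. Find the point of $\mathcal K$ that minimizes $\|S\|_F$, where $S=\mathbb E(V-z)(V-z)^\top$ is affine in the moments.
2. If $\|S\|_F\le\delta^2$, stop.
3. Otherwise, draw $u\sim\mathcal N(0,S)$ and replace $z$ by $z+\delta^2u/240$.

Suppose that $\|V^*-z\|\le1$, as holds initially, and that the procedure does not stop. First-order optimality against the moments of $V^*$ gives

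$$(V^*-z)^\top S\,(V^*-z)\ge\|S\|_F^2>\delta^4.$$

So $\langle u,V^*-z\rangle\ge\delta^2$ with probability at least $0.15$. Also, $\mathrm{tr}\,S\le(\sqrt2+2)^2\le12$, so $\|u\|^2\le240$ with probability at least $0.95$. When both events occur, $\|V^*-z\|^2$ decreases by at least $\delta^4/240$. This cannot happen $N$ times in a row. Hence the procedure stops with probability at least $10^{-N}$, which is a constant.

**Rounding.** After stopping, draw a Gaussian matrix $V$ with the moments found, and output $B_p(V)$. Lemma 3.3 gives $\mathbb EF_p(V)\ge\kappa\xi$.

The covariance of $V$ is at most $S\preceq\delta^2I$. The Poincaré inequality thus gives $\mathrm{Var}\langle v_j,v_k\rangle\le8\delta^2$. Lemma A.3 applies with $\tau=\delta+\|V^\top V-\mathbb EV^\top V\|_F$, and $\mathbb E\tau\le4n\delta$. Using (2), we obtain

$$\mathbb E\,a(B_p(V))\ge\big(\kappa-6n^{3/2}\sqrt\delta\big)\mathrm{OPT}.$$

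Choose $\delta$ with $6n^{3/2}\sqrt\delta\le\varepsilon/3$. A constant number of repetitions for each grid point produces the required list. This proves Theorem 3.5. $\square$

*Proof of Corollary 3.6.* Consider the binary instance on $Lq$ sites with the same $\theta$. Encode a sequence $x$ by setting $z_{\ell,c}=1$ exactly when $x_\ell=c$. Then $\langle\theta,z\rangle=2\tilde f(x)$, so the binary optimum is at least $2\,\mathrm{OPT}$.

Conversely, given $z$, let $S_\ell=\{c:z_{\ell,c}=1\}$, replaced by $\emptyset$ if it contains every letter. At site $\ell$, choose each letter of $S_\ell$ with probability $1/(q-1)$, and with the remaining probability choose a uniform letter. For every $\theta$, the resulting sequence has expected value $\langle\theta,z\rangle/(2(q-1))$. Decode the batch of Theorem 3.5 in this way. Jensen's inequality gives the ratio in expectation, and repetition as above completes the proof. $\square$

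### A.4 Proof of Theorem 3.7 and Corollary 3.8

Recall that $s_i=1$. Throughout, $o(1)$ denotes a quantity that tends to zero as $n\to\infty$, at a rate depending only on $m$ and $\varepsilon$. We first show that no design has much variance left after Step 2.

**Lemma A.4.** For large $n$, every $i$ satisfies $\sigma(A_i')\le\eta:=\sqrt{3m}\,\beta^3$.

*Proof.* Let $R_0=\beta R=\beta^{-6}$. For a unit vector $u$, set

$$M_1=M_0+\tfrac12(I-M_0)^{1/2}uu^\top(I-M_0)^{1/2}.$$

Then $\mathcal R(M_1)=\mathcal R(M_0)+\frac12\log2\le R_0+1$. So $\frac{R_0}{R_0+1}M_1$ is feasible in Step 1. By (1) and $\mathcal J_k(M_0)\le1$,

$$\sum_k\mathcal J_k(M_1)\le\sqrt{1+1/R_0}\,\sum_k\mathcal J_k(M_0)\le\sum_k\mathcal J_k(M_0)+\frac m{2R_0}.$$

Each $\mathcal J_k$ is monotone, so $\mathcal J_i(M_1)\le\mathcal J_i(M_0)+m/(2R_0)$. On the other hand, the triangle inequality in $\mathbb R^2$ gives

$$\mathcal J_i(M_1)^2\ge\mathcal J_i(M_0)^2+\tfrac12\|A_i'u\|_1^2.$$

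For $R_0\ge m$, these bounds imply $\|A_i'u\|_1^2\le3m/R_0$. $\square$

Next, let $M$ be any matrix with $\mathcal R(M)\le R$. The matrix $(I-M_0)^{1/2}M(I-M_0)^{1/2}$ has the same eigenvalues as $M^{1/2}(I-M_0)M^{1/2}\preceq M$. Its rate is therefore at most $R$, and $s_i=1$ gives

$$\sum_\ell\|A'_{i,\ell}M^{1/2}\|\le1.\tag{3}$$

Define $D=\sum_i(\|\mu_i'\|_1+1)$, a function of $\zeta_0$. By (3), $\mathrm{tr}\,W\le D$. Since $\mathbb E\|\mu'_i\|_1\le\mathcal J_i(M_0)\le1$, we have $\mathbb ED\le2m$.

*Proof of Theorem 3.7.* Fix a target $y\in\mathcal Y$, and let

$$\Psi=\max_{o\in O}\min_i\big(\tilde f_i(o)-y_i\big).$$

We analyze an auxiliary run of Algorithm 2 that uses this target and is correlated with $g$. Let $\zeta_0,\zeta,\zeta'$ be independent standard Gaussians. With $M$ the matrix found in Step 3, set

$$g'=M^{1/2}\zeta+(I-M)^{1/2}\zeta',\qquad g=M_0^{1/2}\zeta_0+(I-M_0)^{1/2}g'.$$

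Given $\zeta_0$, the vector $g'$ is standard Gaussian. Hence $g$ is standard Gaussian, and $\theta_i=\mu_i'+A_i'g'$. We write $\mathbb E_0$ for expectation given $\zeta_0$.

**(i) The convex program competes with $O$.** Let $X\in O$ attain $\Psi$. Given $\zeta_0$, it is a function of $g'$. Set

$$\hat g=\mathbb E_0[g'\mid X],\qquad b^*=\mathbb E_0X,\qquad C^*=\mathbb E_0[Xg'^\top],\qquad M^*=\mathbb E_0[\hat g\hat g^\top].$$

Lemma 3.2 gives $\mathcal R(M^*)\le R$. The conditional covariance of $(X_\ell,\hat g)$ is

$$\begin{pmatrix}1-b_\ell^{*2}&C^*_\ell\\ C_\ell^{*\top}&M^*\end{pmatrix}\succeq0.$$

It follows that $(1-4\beta)(b^*,C^*,M^*)$ is feasible in Step 3. Moreover,

$$y_i+\mathbb E_0\Psi\le\mathbb E_0\tilde f_i(X)=\langle\mu_i',b^*\rangle+\langle A_i',C^*\rangle\le D,$$

where the last inequality uses (3). The solution of Step 3 therefore satisfies, for all $i$,

$$\langle\mu_i',b\rangle+\langle A_i'M^{1/2},V\rangle\ge y_i+\mathbb E_0\Psi-4\beta D.\tag{4}$$

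**(ii) Step 4 loses little.** The rank of $P$ is at most $\mathrm{tr}(V^\top WV)/\beta^2\le D/\beta^2$. Let $(u_k)$ be an orthonormal basis of its range. Each $Vu_k$ lies in $[-1,1]^L$. By Lemma A.4,

$$\big|\langle A_i'M^{1/2},V-U\rangle\big|=\Big|\sum_k\langle A_i'M^{1/2}u_k,Vu_k\rangle\Big|\le\frac{D\eta}{\beta^2}.\tag{5}$$

**(iii) The averaged design has the right mean.** Let $\bar x\in[-1,1]^L$ be the mean of the output given $(\zeta_0,\zeta)$. Its coordinate $\bar x_\ell$ is a function of $U_\ell\zeta$. This function is $\beta^{-1/2}$-Lipschitz, because $\omega_\ell$ has variance at least $\beta$.

The variable $Z_\ell=(U_\ell\zeta+\omega_\ell)/\sqrt{1-b_\ell^2}$ is standard normal, and $\mathbb E_0[\zeta^\top\mid Z_\ell]=Z_\ell U_\ell/\sqrt{1-b_\ell^2}$. Lemma 3.3 gives $\mathbb E_0\bar x=\kappa b$ and $\mathbb E_0[\bar x\zeta^\top]=\kappa U$. Thus

$$\mathbb E_0\langle\theta_i,\bar x\rangle=\kappa\big(\langle\mu_i',b\rangle+\langle A_i'M^{1/2},U\rangle\big).\tag{6}$$

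**(iv) Its value concentrates.** With $\hat\theta_i=\mu_i'+A_i'M^{1/2}\zeta$, write

$$\langle\theta_i,\bar x\rangle=\langle\hat\theta_i,\bar x\rangle+\langle A_i'(I-M)^{1/2}\zeta',\bar x\rangle.$$

Given $(\zeta_0,\zeta)$, the second term has mean zero and variance at most $\eta^2$.

The gradient of the first term in $\zeta$ is $M^{1/2}A_i'^\top\bar x+U^\top z$ for a vector $z$ with $|z_\ell|\le\beta^{-1/2}|\hat\theta_{i,\ell}|$. Its first summand has norm at most $\eta$. For the second, we use $U^\top WU\preceq\beta^2I$ and $\mathbb E_0\hat\theta_{i,\ell}^2\le w_\ell^2$. Sites with $w_\ell=0$ have $z_\ell=0$, so

$$\mathbb E_0\|U^\top z\|^2\le\beta^2\sum_{\ell:\,w_\ell>0}\frac{\mathbb E_0z_\ell^2}{w_\ell}\le\beta D.$$

The function $\Psi$ is $\eta$-Lipschitz in $g'$. The Poincaré inequality now gives

$$\mathrm{Var}\big(\langle\theta_i,\bar x\rangle\mid\zeta_0\big)\le3\eta^2+2\beta D,\qquad \mathrm{Var}(\Psi\mid\zeta_0)\le\eta^2.\tag{7}$$

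Combine (4)–(7) with $\mathbb ED\le2m$ and $\eta=\sqrt{3m}\,\beta^3$. The positive part of $\kappa(y_i+\Psi)-\langle\theta_i,\bar x\rangle$ then has expectation $O_m(\sqrt\beta)$. By Markov's inequality, with probability $1-o(1)$,

$$\langle\theta_i,\bar x\rangle\ge\kappa(y_i+\Psi)-\varepsilon/2\qquad\text{for all }i.\tag{8}$$

**(v) Passing to a sequence.** Given $(g,\zeta_0,\zeta)$, the coordinates of $x$ are independent with mean $\bar x$. Let $\lambda=\sqrt{2\log(2m)}$. By Hoeffding's inequality and a union bound, the event

$$\langle\theta_i,x\rangle\ge\langle\theta_i,\bar x\rangle-\lambda\|\theta_i\|\qquad\text{for all }i\tag{9}$$

has conditional probability at least $1-me^{-\lambda^2/2}=1/2$. We modify the auxiliary run by drawing $x$ from its law given $(g,\zeta_0,\zeta)$ and (9). This leaves the law of $(g,\zeta_0,\zeta)$ unchanged, so (8) still holds with probability $1-o(1)$.

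**(vi) The batch contains the auxiliary design.** Let $Q$ be the law of $(y,\zeta_0,\zeta,x)$ in an actual run of Algorithm 2. Given $g$, the auxiliary tuple has density at most $2|\mathcal Y|e^{\iota_0+\iota_1}$ with respect to $Q$. Here $e^{\iota_0}$ is the density of $\zeta_0$ given $g$, and $e^{\iota_1}$ is the density of $\zeta$ given $(\zeta_0,g')$. Both are taken with respect to $\mathcal N(0,I)$. We have used that $(g,\zeta_0)$ and $(g',\zeta_0)$ determine each other.

Apply Lemma A.2 to $\iota_0$, and to $\iota_1$ conditionally on $\zeta_0$. With probability at least $1-2e^{-\beta^2R/4}=1-o(1)$,

$$\iota_0+\iota_1\le\beta R+(1-4\beta)R+2\beta R=(1-\beta)R.$$

Now apply Lemma A.1 with $\tau=(1-\beta)R+\log(2|\mathcal Y|)$. It couples $B$, independent of $g$, with the auxiliary run so that $x\in B$ with probability $1-o(1)$. By (8) and (9), the following event has probability $1-o(1)$:

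> $\mathcal E_y$: if $\tilde f(o)\ge y$ for some $o\in O$, then some $x\in B$ has $\tilde f_i(x)\ge\kappa y_i-\varepsilon/2-\lambda\|\theta_i\|$ for all $i$.

**(vii) All targets at once.** The event $\mathcal E_y$ depends only on $(g,B)$, whose joint law is the same under every coupling above. Since $|\mathcal Y|$ depends only on $m$ and $\varepsilon$, all the events $\mathcal E_y$ hold together with probability at least $1-\varepsilon/2$ for large $n$.

Lemma 3.2 applied to $O\cup(-O)$, together with (1) and $\log 2n\le2\log n$, gives

$$\mathbb E\max_{o\in O}|\tilde f_i(o)|\le\sqrt2\,s_i.\tag{10}$$

Hence, with probability at least $1-\varepsilon/2$, we have $|\tilde f_i(o)|\le4m/\varepsilon$ for all $i$ and $o$. In that case, rounding $\tilde f(o)$ down to $(\frac\varepsilon2\mathbb Z)^m$ gives a target $y\in\mathcal Y$, and $\mathcal E_y$ supplies the required design. $\square$

*Proof of Corollary 3.8.* Let $T_i=|r_i|+\max_{o\in O}|\tilde f_i(o)|$ and $e_i=\varepsilon s_i+\lambda\|\theta_i\|$. Gaussian concentration, (10), $\sigma(A_i)\le2s_i$ and $\|A_i\|_{\mathrm{op}}\le\nu_i$ give

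$$\|T_i\|_{L^{2m}}=O_m(s_i+|r_i|),\qquad \|e_i\|_{L^{2m}}=O_m(\varepsilon s_i+\nu_i).$$

Compare the hypervolume of $\tilde f(B\cup\tilde{\mathcal P})$ with that of $\kappa\tilde f(O)\cup\tilde f(\tilde{\mathcal P})$. Lowering the $i$-th coordinate of every point of $\kappa\tilde f(O)$ by $e_i$ loses volume at most $e_i\prod_{k\ne i}T_k$. So the deficit is at most $\sum_ie_i\prod_{k\ne i}T_k$ on the event of Theorem 3.7. On its complement, which has probability at most $\varepsilon$, the deficit is at most $\prod_iT_i$. Hölder's inequality gives the first claim.

If $r\le0$, the map $z\mapsto r+\kappa(z-r)$ sends the region dominated by $\tilde f(O\cup\tilde{\mathcal P})$ into the region dominated by $\kappa\tilde f(O)\cup\tilde f(\tilde{\mathcal P})$. It scales volume by $\kappa^m$, which gives the second claim. $\square$

### A.5 Proof of Theorem 3.9

We use the following published result.

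**Theorem A.5 (Briët et al., 2017, Theorem 1.3).** For every $\delta>0$, it is NP-hard to approximate $\sigma(A)=\max_{\|u\|\le1}\|Au\|_1$, for a given real matrix $A$, within a factor greater than $\kappa+\delta$.

Write $\sigma=\sigma(A)$. In each part, we extract from the returned batch a sign vector $x$ with $\|A^\top x\|\ge(\kappa+\delta)\sigma$ for a fixed $\delta>0$. Repetition amplifies the success probability, and Theorem A.5 then gives $\mathrm{NP}\subseteq\mathrm{BPP}$. All our instances have mean zero.

**Part 1 for $n=2$.** Use $A$ itself. Then $a(\{x,x'\})=\frac\kappa2\|A^\top(x-x')\|$ and $\mathrm{OPT}=\kappa\sigma$. A batch with ratio $\kappa+\varepsilon$ thus contains a design with $\|A^\top x\|\ge(\kappa+\varepsilon)\sigma$.

**Parts 1 and 2 for large $n$.** Take $m=1$ for part 1. Let $T\in[n,2n)$ be a power of two. A design consists of $mT$ blocks $x^{i,k}\in\{-1,1\}^L$. With independent standard Gaussian vectors $g^{i,k}$, define

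$$\tilde f_i(x)=T^{-1/2}\sum_{k=1}^T\langle Ag^{i,k},x^{i,k}\rangle.$$

Let $\rho=\sqrt{2\log n}$, and let $v_m$ be the volume of the nonnegative part of the unit ball in $\mathbb R^m$. Below, $o(1)$ refers to $n\to\infty$ and does not depend on $A$.

For a batch $B$, let $\sigma_B$ be the largest value of $\|A^\top x^{i,k}\|$ over its blocks. The objectives of each design in $B$ are independent centered Gaussians of variance at most $\sigma_B^2$. The standard bound on Gaussian maxima gives $a(B)\le\rho\sigma_B$. A union bound gives

$$a_{\mathrm{HV}}(B)\le\int_{y\ge0}\min\big\{1,\,ne^{-\|y\|^2/(2\sigma_B^2)}\big\}\,dy=(1+o(1))\,v_m(\rho\sigma_B)^m.$$

Conversely, let $x^*$ attain $\sigma$, and let $H$ be a $T\times T$ Hadamard matrix. Let the $j$-th design of $O$ have blocks $x^{i,k}=H_{jk}x^*$. The rows of $H$ are orthogonal, so all $mn$ objective values are independent $\mathcal N(0,\sigma^2)$ variables. Hence $a(O)=(1-o(1))\rho\sigma$.

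For fixed $y>0$ with $\|y\|<1$, each design of $O$ dominates $\rho\sigma y$ with probability $n^{-\|y\|^2-o(1)}$. So some design does with probability tending to one. Integrating over $y$ gives

$$a_{\mathrm{HV}}(O)\ge(1-o(1))\,v_m(\rho\sigma)^m.$$

For large $n$, either claimed ratio therefore forces $\sigma_B\ge(\kappa+\delta)\sigma$ with $\delta=\delta(m,\varepsilon)>0$.

It remains to check the side conditions of part 2. We have $\nu_i^2=\|A\|_F^2\le\sigma^2$, since $\|A\|_F^2$ is the average of $\|A^\top x\|^2$ over sign vectors. Lemma 3.2 and Theorem 3.4 give $\rho\sigma/2\le s_i\le2\rho\sigma$ for large $n$. Both conditions follow.

**Part 3.** Use $A$ itself, with $r=5L\sum_{\ell,k}|A_{\ell k}|\ge5L\sigma$. Let $\psi(\tau)=\mathbb E(\tau Z-r)_+$ for $Z\sim\mathcal N(0,1)$. This function is increasing, and the optimum is at least $\psi(\sigma)$.

Comparing the two normal densities on $[r,\infty)$ gives

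$$\psi(0.9\sigma)\le\tfrac{10}9e^{-r^2/(9\sigma^2)}\,\psi(\sigma)<4^{-L}\psi(\sigma).$$

A batch has at most $2^L$ distinct designs. If all of them satisfy $\|A^\top x\|\le0.9\sigma$, its expected improvement is at most $2^L\psi(0.9\sigma)<2^{-L}\psi(\sigma)$. Hence a $2^{-L}$-approximate batch contains a design with $\|A^\top x\|>0.9\sigma$, and $0.9>\kappa$. $\square$
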